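\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ex}{\mathfrak{e}}

\begin{document}

\title{\bf Sharp lower bounds for multi-response measures built from finitely many Azadkia--Chatterjee coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
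\maketitle

\begin{abstract}
Ansari and Fuchs extended Azadkia \& Chatterjee's rank correlation $\xi$ to $q\ge2$ responses and $p$ predictors by combining $2q-1$ values of $\xi$. Their measure $T$ conditions on up to $q-1$ responses, so its error bound involves the dimension $p+q-1$. We show that no smooth construction of this kind does better. Let $\kappa$ characterize independence and be, for uniformly distributed responses, a continuous function of finitely many coefficients $\xi(f_j(\YY),(\XX,g_j(\YY)))$ whose features $f_j,g_j$ are $C^\infty$ on some common open set. Then, for every $\gamma<p+q-1$, no estimator based on $L^\gamma$ observations is uniformly consistent for $\kappa$ over $L$-Lipschitz densities as $L\to\infty$. Both $T$ and its permutation invariant version $\overline T$ attain this exponent. Smoothness is essential, since $2q+1$ monotone Lipschitz features give a measure of predictability with exponent $p$. We also prove two exact counts. Characterizing independence with fixed smooth features takes $2q-1$ coefficients, the number used by $T$. A permutation invariant measure that characterizes independence and is a continuous function of the coordinate coefficients needs all $q(2^q-1)$ of them, as $\overline T$ does.
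\end{abstract}

\noindent{\it Keywords:} conditional dependence, curse of dimensionality, Kolmogorov's superposition theorem, measure of predictability, minimax lower bound

\section{Introduction}

In a regression problem with responses $\YY=(Y_1,\dots,Y_q)$ and predictors $\XX=(X_1,\dots,X_p)$, one would like a single number that says how well $\XX$ determines $\YY$. Following Ansari and Fuchs \cite{AF}, a functional $\kappa$ of the joint law is a \emph{measure of predictability} if
\begin{enumerate}[({A}1)]
\item its values lie in $[0,1]$,
\item it equals $0$ exactly when $\XX$ and $\YY$ are independent,
\item it equals $1$ exactly when $\YY$ is almost surely a measurable function of $\XX$.
\end{enumerate}
Variable selection calls for two further properties:
\begin{enumerate}[({P}1)]
\item additional predictors $\ZZ$ never decrease $\kappa$,
\item they leave $\kappa$ unchanged exactly when $\YY$ and $\ZZ$ are independent given $\XX$.
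\end{enumerate}
For a single non-degenerate response, all five hold for the coefficient
\[
\xi(Y,\XX)=\frac{\int\Var(P(Y\ge t\mid\XX))\de P^Y(t)}{\int\Var(\ind_{\{Y\ge t\}})\de P^Y(t)}
\]
of Azadkia and Chatterjee \cite{AC}, which goes back to \cite{Ch,DSS}. The idea of \cite{AF} is to treat several responses through finitely many values of $\xi$. With $\YY_{<i}:=(Y_1,\dots,Y_{i-1})$ and $\xi(Y_1,\emptyset):=0$, their measure is
\begin{equation}\label{T}
T(\YY,\XX)=1-\frac{q-\sum_{i=1}^q\xi(Y_i,(\XX,\YY_{<i}))}{q-\sum_{i=1}^q\xi(Y_i,\YY_{<i})}\,,
\end{equation}
and $\overline T$ is its average over all orderings of the responses. Both satisfy (A1)--(A3), (P1) and (P2).

Moving responses to the conditioning side has a cost. Under Lipschitz assumptions, the bias bound in \cite[Section 3.3]{AF} is $n^{-1/(p+q-1)}$ up to logarithms. Huang, Li and Wang \cite[Remark 1]{HLW} point out that their own multivariate coefficient has a rate whose exponent is free of $q$. Like the kernel partial correlation \cite{HDS}, however, it is not assembled from finitely many values of $\xi$. One may therefore ask whether the cost belongs to formula \eqref{T} or to the method. A better formula might apply $\xi$ to linear combinations, products or other functions of the responses or of their ranks, and combine the results nonlinearly. We obtain the following answers.
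\begin{enumerate}[(1)]
\item \emph{The dimension $p+q-1$ is optimal.} Suppose that a continuous function of finitely many coefficients $\xi(f_j(\YY),(\XX,g_j(\YY)))$ satisfies (A2), and that the features $f_j,g_j$ are $C^\infty$ on some common open set. Then every estimator of it that is uniformly consistent over $L$-Lipschitz densities, as $L\to\infty$, needs $L^{p+q-1-o(1)}$ observations. This is our main result (Theorem \ref{main}). The estimators in \cite{AF} attain the exponent (Proposition \ref{upper}).
\item \emph{Smoothness cannot be weakened to Lipschitz continuity.} An average of $2q+1$ values of $\xi$ with monotone Lipschitz features satisfies all five properties and has exponent $p$ (Proposition \ref{kolm}).
\item \emph{The formulas for $T$ and $\overline T$ are the shortest possible.} With fixed smooth features, (A2) requires $2q-1$ coefficients (Theorem \ref{count}). For continuous functions of the coordinate coefficients, (A2) and permutation invariance require $q(2^q-1)$ of them (Theorem \ref{perm}).
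\end{enumerate}

The closest statistical results that we know concern individual coefficients. B\"ucher and Dette \cite{BD} show that uniformly valid inference for $\xi$ fails without regularity assumptions, and Dette and Han \cite{DH} construct efficient estimators under such assumptions. Chatterjee \cite[Section 8]{Survey} encodes $\YY$ in one real number by a Borel isomorphism, so some restriction on the features is clearly needed for (1) and (3). We are not aware of an earlier lower bound that covers a class of multi-response measures.

Our proofs borrow several classical ideas. Finitely many linear projections do not determine a density \cite{SSW}, and Vitushkin and Henkin \cite{VH} proved a nonlinear counterpart for $C^1$ functions on the plane. Lemma \ref{ghost} is a $C^\infty$ statement of this type, obtained from the standard counting proof of Ore's condition \cite{Ore} for differential operators. Priors with matching moments are used as in \cite{LNS,WY}. Result (2) rests on Kolmogorov's superposition theorem \cite{Kol}, and the second count in (3) on Shamir's secret sharing \cite{Sh}. The main difficulty in (1) is that the functional is unspecified: the two priors must be built from (A2) alone, while all coefficients are controlled at once.

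Throughout, $p\ge1$ and $q\ge2$, the components of $\YY$ are non-degenerate, and \emph{smooth} means $C^\infty$. The rank of a smooth map is the rank of its derivative. We write $\mu$ for the uniform distribution on $[0,1]^q$, and $\YY_S:=(Y_i)_{i\in S}$.

\section{Sample Size}\label{secsample}

This section defines the class of competitors of $T$ and determines the smallest sample exponent in it. The proofs are given in Sections \ref{secmain} and \ref{secprops}.

\subsection{Finite Reductions}

\begin{definition}[Finite reduction]
A functional $\kappa$ is a \emph{finite reduction} if there are measurable features $f_j\colon[0,1]^q\to\R$ and $g_j\colon[0,1]^q\to\R^{d_j}$, $1\le j\le m$, with no $f_j$ almost everywhere constant, and a continuous function $\Phi\colon[0,1]^m\to\R$ such that
\begin{equation}\label{red}
\kappa(\YY,\XX)=\Phi\Big(\big(\xi(f_j(\YY),(\XX,g_j(\YY)))\big)_{j=1}^m\Big)\qquad\text{whenever }\YY\sim\mu\,.
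\end{equation}
The reduction is \emph{smooth} if all features are smooth on some common non-empty open set.
\end{definition}

Constant maps $g_j$ are allowed. Since \eqref{red} concerns only one law of $\YY$, the features and $\Phi$ may depend on the law of $\YY$ in any way. Rank transformations are thus covered, and coefficients that do not involve $\XX$ are absorbed into $\Phi$. Examples of smooth finite reductions are $T$, $\overline T$, averages of $T$ over some of the orderings, and the weighted measures $\kappa^{\boldsymbol\alpha}$ of \cite{AF}. Features may be built from polynomials, maxima and order statistics.

For $L\ge1$, let $\cP(L)$ consist of the laws of $(\XX,\YY)$ on $[0,1]^{p+q}$ with $\YY\sim\mu$ that have an $L$-Lipschitz density with values in $[1/2,3/2]$. Their conditional distribution functions are $4L$-Lipschitz in the conditioning coordinates, see \eqref{4L}, which is the regularity used in \cite[Section 3.3]{AF}. Define
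\[
R_n(\kappa,L):=\inf_{\hat\kappa}\sup_{P\in\cP(L)}\E_P|\hat\kappa-\kappa(P)|\,,\qquad
\ex(\kappa):=\inf\Big\{\gamma>0:\lim_{L\to\infty}R_{\lceil L^\gamma\rceil}(\kappa,L)=0\Big\}\,,
\]
where $\hat\kappa$ ranges over all estimators based on $n$ i.i.d.\ observations. We call $\ex(\kappa)$ the \emph{sample exponent} of $\kappa$.

\subsection{Optimality of the Exponent $p+q-1$}

\begin{theorem}[Lower bound for smooth finite reductions]\label{main}~\\
Let $\kappa$ be a smooth finite reduction that satisfies (A2). Then
\[
\liminf_{L\to\infty}R_{\lceil L^\gamma\rceil}(\kappa,L)>0\qquad\text{for every }0<\gamma<p+q-1\,.
\]
In particular, $\ex(\kappa)\ge p+q-1$.
\end{theorem}

Let $T_n$ and $\overline T_n$ be the estimators of \cite{AF}, in which every $\xi$ is replaced by the nearest neighbor statistic $\xi_n$ of \cite{AC}. The matching upper bound is a version of the rates in \cite{AF,AC} with explicit dependence on $L$.

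\begin{proposition}[$T$ and $\overline T$ attain the bound]\label{upper}~\\
There is a constant $C=C(p,q)$ such that, for all $n\ge2$ and $L\ge1$,
\[
\sup_{P\in\cP(L)}\E_P|T_n-T|\le C\big(L\,n^{-1/(p+q-1)}+n^{-1/2}\big)\,,
\]
and likewise for $\overline T_n$. Hence $\ex(T)=\ex(\overline T)=p+q-1$.
\end{proposition}

\begin{remark}
\begin{enumerate}[(i)]
\item No estimator of a smooth finite reduction with (A2) satisfies such a bound with $Ln^{-\beta}$, $\beta>1/(p+q-1)$, as its first term, even up to logarithms. This follows from Theorem \ref{main} with $1/\beta<\gamma<p+q-1$.
\item The theorem concerns the joint dependence on $L$ and $n$, that is, the sample size at which estimation becomes possible. We do not claim that $n^{-1/(p+q-1)}$ is the minimax rate for fixed $L$.
\item In $\cP(L)$ the responses are independent and their law is known. The cost therefore does not come from estimating the dependence within $\YY$.
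\end{enumerate}
\end{remark}

\subsection{A Lipschitz Reduction with Exponent $p$}

The average of the values $\xi(Y_i,\XX)$ violates (A2), which is why \cite{AF} turns to conditioning. With less regular features, plain averaging succeeds. Put $\UU:=(F_{Y_1}(Y_1),\dots,F_{Y_q}(Y_q))$.

\begin{proposition}[Smoothness is essential]\label{kolm}~\\
There are Lipschitz functions $f_1,\dots,f_{2q+1}\colon[0,1]^q\to\R$, strictly increasing in each variable, with the following property. Let $T^\circ(\YY,\XX)$ be the average of $\xi(f_j(\UU),\XX)$ over those $j$ for which $f_j(\UU)$ is non-degenerate. Then $T^\circ$ satisfies (A1)--(A3), (P1) and (P2), is invariant under strictly increasing transformations of the individual responses, and has $\ex(T^\circ)=p$. Moreover, $\ex(\kappa)\ge p$ for every finite reduction $\kappa$ that satisfies (A2).
\end{proposition}

\section{Number of Coefficients}\label{seccount}

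We now count the values of $\xi$ in a formula, including those that do not involve $\XX$. For the count to be meaningful, neither the features nor the outer function may depend on the law of $\YY$ in this section. The proofs are given in Section \ref{secproofcount}.

\subsection{Minimality of $T$}

\begin{theorem}[At least $2q-1$ coefficients]\label{count}~\\
Let $f_j\colon\R^q\to\R$ and $g_j\colon\R^q\to\R^{d_j}$, $1\le j\le m$, be measurable maps that are smooth on a non-empty open set $U$ on which the gradients of the $f_j$ do not vanish. For each $j$, fix $\xi_j$ to be one of
\[
\xi(f_j(\YY),(\XX,g_j(\YY)))\qquad\text{and}\qquad\xi(f_j(\YY),g_j(\YY))\,.
\]
Suppose that, for some function $\Phi$, not necessarily continuous, $\Phi(\xi_1,\dots,\xi_m)$ satisfies (A2) on all laws for which every $f_j(\YY)$ is non-degenerate. Then $m\ge2q-1$. More precisely, if the $g_j$ have constant ranks on $U$, then rank $0$ occurs at least once and each of the ranks $1,\dots,q-1$ occurs at least twice.
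\end{theorem}

Formula \eqref{T} has exactly this pattern of ranks.

\subsection{Minimality of the Permutation Invariant Version}

The \emph{coordinate coefficients} are the values $\xi(Y_i,(\XX,\YY_S))$ with $i\notin S$ and the values $\xi(Y_i,\YY_S)$ with $i\notin S\ne\emptyset$, where $S\subset\{1,\dots,q\}$. There are $q(2^q-1)$ of them. Since the denominator in \eqref{T} is at least $1$, the measure $\overline T$ is a continuous function of them.

\begin{theorem}[No coordinate coefficient can be omitted]\label{perm}~\\
Let $\kappa=\Phi(\xi_1,\dots,\xi_m)$, where $\xi_1,\dots,\xi_m$ are distinct coordinate coefficients and $\Phi\colon[0,1]^m\to\R$ is continuous. If $\kappa$ satisfies (A2) and is invariant under permutations of the responses, then $m=q(2^q-1)$.
\end{theorem}

\begin{remark}
Invariance is assumed for the values of $\kappa$, and it does not by itself force a symmetric formula. Replacing all values of $T$ in $(0,1)$ by $1/2$ gives a permutation invariant measure of predictability with $2q-1$ coefficients, so continuity is needed. The theorem also fails within the non-singular normal model. There $\xi$ is a strictly increasing function of the squared multiple correlation \cite[Section 2.5]{AF}, so the coefficients in \eqref{T} determine the permutation invariant quantity $1-\det\mathrm{Cov}(\YY\mid\XX)/\det\mathrm{Cov}(\YY)$.
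\end{remark}

\section{Proof of Theorem \ref{main}}\label{secmain}

The proof has four steps.
\begin{enumerate}
\item We find a dependence that is seen only by coefficients whose map $g_j$ has rank at least $q-1$. It moves the vector of coefficients in a direction $v$.
\item We reproduce $v$ as the difference between two priors with many equal moments.
\item We place independent draws from these priors on small blocks aligned with the fibers of one $g_j$. Exchanging the priors is then statistically undetectable, but shifts the coefficients by a projection of $v$.
\item We write $v$ as a signed sum of these projections and deduce from (A2) that one of the exchanges alters $\kappa$.
\end{enumerate}

\noindent{\bf Step 1: A dependence that only high ranks can see.}

\begin{lemma}[Invisible perturbations]\label{ghost}
Let $F_1,\dots,F_m$ be smooth maps on a non-empty open set $V\subset\R^k$, each of rank less than $k$ everywhere. Then there is a non-zero $u\in C_c^\infty(V)$ with $|u|\le1$, $\int u=0$, and $\int u\,H(F_j)=0$ for all $j$ and all bounded measurable $H$.
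\end{lemma}

\begin{proof}
By adding a constant map we may assume $m\ge1$. We shrink $V$ freely. Thus the ranks may be taken constant, and there are smooth, nowhere vanishing vector fields $W_j$ with $DF_j\,W_j=0$. Put $\mathcal D_jw:=\operatorname{div}(wW_j)$. For $w\in C_c^\infty(V)$ and smooth $H$, integration by parts gives $\int(\mathcal D_jw)H(F_j)=0$. So the image under $F_j$ of the signed measure with density $\mathcal D_jw$ is zero. It suffices to find a non-zero function in all the spaces $\mathcal D_jC_c^\infty(V)$.

Call a linear differential operator with smooth coefficients \emph{regular} if its principal symbol is a non-zero polynomial at every point. The $\mathcal D_j$ are regular, products of regular operators are regular, and every non-zero operator becomes regular after shrinking $V$. We claim that for regular $\mathcal A,\mathcal B$ there are, after shrinking $V$, operators $\mathcal C,\mathcal C'$ such that $\mathcal A\mathcal C=\mathcal B\mathcal C'$ is regular.

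Let $a$ bound the orders of $\mathcal A$ and $\mathcal B$. Every operator has a unique representation $w\mapsto\sum_\alpha\partial^\alpha(c_\alpha w)$. If $\mathcal C$ has this form and $\mathcal A\partial^\alpha w=\sum_\beta\partial^\beta(a_{\beta\alpha}w)$, then $\mathcal A\mathcal C$ has the coefficients $\sum_\alpha a_{\beta\alpha}c_\alpha$. For $\mathcal C,\mathcal C'$ of order at most $N$, the identity $\mathcal A\mathcal C=\mathcal B\mathcal C'$ is therefore a pointwise homogeneous linear system with $\binom{N+a+k}{k}$ equations and $2\binom{N+k}{k}$ unknowns. For large $N$ there are more unknowns than equations. Near a point where the matrix of the system has maximal rank, there is a smooth non-zero solution. After shrinking $V$, one of $\mathcal C,\mathcal C'$ is regular, and the claim follows.

By induction there is a regular operator $\mathcal E$ with $\mathcal E=\mathcal D_j\mathcal C_j$ for all $j$ and suitable $\mathcal C_j$. Choose $w\in C_c^\infty(V)$ with $\mathcal Ew\ne0$, and let $u$ be a small multiple of $\mathcal Ew$.
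\end{proof}

Fix a representation \eqref{red} and let $\YY\sim\mu$. Write $\E_j$ for the conditional expectation given $g_j$ under $\mu$, and put $\zeta_{j,t}:=\ind_{\{f_j\ge t\}}-\E_j\ind_{\{f_j\ge t\}}$. Let $\nu_j$ be the law of $f_j(\YY)$ divided by the denominator of $\xi(f_j(\YY),\cdot)$; this is a finite measure. For measurable $h\colon[0,1]^q\to[-1/2,1/2]$ define
\[
G_j(h):=\int\E\bigg[\frac{(\E_j[h\,\zeta_{j,t}])^2}{1+\E_j[h]}\bigg]\de\nu_j(t)\,,\qquad G:=(G_1,\dots,G_m)\,.
\]
Since $(a,b)\mapsto a^2/(1+b)$ is Lipschitz on $[-1/2,1/2]^2$, the map $G$ is bounded and Lipschitz for the $L^1(\mu)$-norm.

Suppose that $(\XX,\YY)$ has density $1+h(x,y)$ on $[0,1]^{p+q}$, where $|h|\le1/2$ and $\int h(x,y)\de x=0$. Write $h_x:=h(x,\cdot)$. Relative to the case $h=0$, the pair $(\XX,g_j(\YY))$ has density $1+\E_j[h_x]$. By Bayes' formula, conditioning on $\XX=x$ in addition to $g_j(\YY)$ changes the probability of $\{f_j(\YY)\ge t\}$ by $\E_j[h_x\zeta_{j,t}]/(1+\E_j[h_x])$. The variance decomposition gives
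\[
\xi(f_j(\YY),(\XX,g_j(\YY)))=a_j+\int G_j(h_x)\de x\,,\qquad a_j:=\xi(f_j(\YY),g_j(\YY))\,.
\]
Extend $\Phi$ to a bounded continuous function on $\R^m$ and put $\Psi(z):=\Phi(a+z)$. Then
\begin{equation}\label{gain}
\kappa(\YY,\XX)=\Psi\Big(\int G(h_x)\de x\Big)\,.
\end{equation}

Let $g_0$ be the identity, and let $U\subset(0,1)^q$ be a non-empty open set on which all features are smooth. After shrinking $U$ finitely often, the rank theorem gives the following for $0\le i,j\le m$.
\begin{enumerate}[(U1)]
\item The map $g_j$ has constant rank $r_j$ on $U$. Some $r_j$ of its components form a submersion $\varphi_j\colon U\to\R^{r_j}$, and $g_j$ is a smooth function of $\varphi_j$ on $U$.
\item Either $\ker D\varphi_j\subset\ker D\varphi_i$ throughout $U$ and $\varphi_i$ is a smooth function of $\varphi_j$, or $\varphi_j$ together with some component of $\varphi_i$ is a submersion on $U$.
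\end{enumerate}
Indeed, if the inclusion in (U2) fails at a point, the second alternative holds near that point. Otherwise the first holds on a coordinate box for $\varphi_j$. Both persist under further shrinking.

Apply Lemma \ref{ghost} on $U$ to the maps $(f_j,g_j)$ with $r_j\le q-2$, and let $u$ be the resulting function. Choose $\chi\in C_c^\infty(U)$ with $|u|\le\chi\le1$. For $\theta=(\alpha,\beta)\in\Theta:=[-1/4,1/4]^2$ put
\[
h_\theta:=\alpha\chi+\beta u\,,\qquad\Gamma(\theta):=\tfrac12\big(G(h_\theta)+G(-h_\theta)\big)\,,\qquad v:=\Gamma(0,\tfrac14)\,.
\]
If $r_j\le q-2$, then $\E[u\mid f_j,g_j]=0$, and hence
\begin{equation}\label{vzero}
v_j=0\qquad\text{whenever }r_j\le q-2\,.
\end{equation}
The density $1+\frac14(\ind_{\{x_1<1/4\}}-\ind_{\{x_1>3/4\}})u(y)$ is not constant, and under it both $\XX$ and $\YY$ are uniform. So they are dependent, and (A2) and \eqref{gain} yield
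\begin{equation}\label{moves}
\Psi(v/2)\ne0=\Psi(0)\,.
\end{equation}

\medskip\noindent{\bf Step 2: Matching moments.}
The parameter $\alpha$ perturbs the denominators in $G$. This is what allows $v$ to be hidden from polynomials of any given degree.

\begin{lemma}[Two priors]\label{moments}
For every $K\in\N$ there are $M>0$ and finitely supported probability measures $\pi^+,\pi^-$ on $\Theta$, symmetric under $\theta\mapsto-\theta$, that have the same moments up to total degree $K$ and satisfy
\[
M\Big(\int\Gamma\de\pi^+-\int\Gamma\de\pi^-\Big)=v\,.
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{dual}
\text{if $\ell\in\R^m$ and $\ell\cdot\Gamma$ equals a polynomial $Q$ on $\Theta$, then $\ell\cdot v=0$.}
\end{equation}
The integrand in $G_j(h_\theta)$ is $A^2/B$, where $A=\alpha A_1+\beta A_2$, $B=1+\alpha B_1+\beta B_2$, and
\[
A_1=\E_j[\chi\zeta_{j,t}]\,,\quad A_2=\E_j[u\zeta_{j,t}]\,,\quad B_1=\E_j[\chi]\,,\quad B_2=\E_j[u]\,.
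\]
Here $|A_1|,|A_2|,|B_2|\le B_1\le1$. For complex parameters, $\operatorname{Re}B\ge1-|\operatorname{Re}\alpha|-|\operatorname{Re}\beta|$. Hence $\Gamma$ extends holomorphically to the convex set $\{|\operatorname{Re}\alpha|+|\operatorname{Re}\beta|<1\}\subset\mathbb C^2$, and $\ell\cdot\Gamma=Q$ holds there by the identity theorem.

Take $\alpha=\mathrm i\omega$ with $\omega$ real and $|\omega|\ge1$, and $\beta\in[-1/4,1/4]$. Then $|B|\ge|\omega|B_1$ and $|A|\le2|B|$, so that
\[
\Big|\partial_\beta^2\frac{A^2}{B}\Big|=\frac{2|A_2B-B_2A|^2}{|B|^3}\le\frac{18B_1^2}{|B|}\le\frac{18}{|\omega|}\,.
\]
The polynomial $\alpha\mapsto\partial_\beta^2Q(\alpha,\beta)$ thus tends to $0$ along the imaginary axis, and vanishes identically. So $Q(0,\cdot)$ is affine. It is also even and vanishes at $0$. Therefore $\ell\cdot v=Q(0,1/4)=0$, which proves \eqref{dual}.

Let $\mathbf m(\theta)$ list the monomials of degree $0,\dots,K$. By \eqref{dual}, every linear functional that vanishes on all vectors $(\mathbf m(\theta),\Gamma(\theta))$, $\theta\in\Theta$, also vanishes on $(0,v)$. So $(0,v)$ lies in their span: some finitely supported signed measure $\tau$ has $\int\mathbf m\de\tau=0$ and $\int\Gamma\de\tau=v$. Since $\Gamma$ is even, we may symmetrize $\tau$. Its total mass is zero, and $\tau\ne0$ because $v\ne0$ by \eqref{moves}. The Jordan decomposition $\tau=M(\pi^+-\pi^-)$ gives the assertion.
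\end{proof}

\noindent{\bf Step 3: Random densities.}
Call a map $\varphi$ on $U$ \emph{admissible} if it is one of $\varphi_0,\dots,\varphi_m$ or the constant map into $\R^0$. Put
\[
J(\varphi):=\{1\le j\le m:\ker D\varphi_j\subset\ker D\varphi\text{ on }U\}\,,
\]
and let $\Pi_\varphi\colon\R^m\to\R^m$ set the coordinates outside $J(\varphi)$ to zero. A \emph{scheme} $\cS$ is a finite list of entries $(t,\varphi,\pi)$. The weights $t\ge0$ sum to at most $1$, each $\varphi$ is admissible, and each $\pi$ is a finitely supported symmetric probability measure on $\Theta$. Define
\[
z(\cS):=\sum_{(t,\varphi,\pi)\in\cS}t\;\Pi_\varphi\int\Gamma\de\pi\,.
\]

Let $1/\delta$ be a large even integer. Divide $[0,1)^p$ into cubes of side $\delta$, and group them into pairs $I=(I^+,I^-)$. Allot $\lfloor t/(2\delta^p)\rfloor$ pairs to each entry, by a rule that depends only on the weights and uses no pair twice. Let $I$ be allotted to $(t,\varphi,\pi)$, where $\varphi$ has rank $k$. For each half-open cube $C$ of the grid $\delta\mathbb Z^k$, we call
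\[
(I^+\cup I^-)\times\big(\operatorname{supp}\chi\cap\varphi^{-1}(C)\big)
\]
a \emph{block} of that entry. For $k=0$ there is a single cube. The blocks are disjoint. Draw $\theta_{I,C}\sim\pi$ independently for all blocks, and define on the block
\[
h^0(x,y):=\pm h_{\theta_{I,C}}(y)\quad\text{for }x\in I^\pm\,,\qquad h(x,y):=h^0(x,y)\,\psi(x)\,\psi(\varphi(y))\,.
\]
Here, in any dimension,
\[
\psi(w):=\prod_i\min\Big\{1,\frac{\operatorname{dist}(w_i,\delta\mathbb Z)}{\eta\delta}\Big\}\,,\qquad\eta:=\frac1{\log(1/\delta)}\,.
\]
Outside the blocks put $h^0=h=0$. Let $P_{\cS,\delta}$ be the random law with density $1+h$.

\begin{lemma}[Properties of the random laws]\label{random}
The following holds as $\delta\to0$, with constants $C_0$ that do not depend on $\delta$ or $n$.
\begin{enumerate}[(i)]
\item $P_{\cS,\delta}\in\cP(C_0\delta^{-1}\log(1/\delta))$ for every realization.
\item $\kappa(P_{\cS,\delta})\to\Psi(z(\cS))$ in probability.
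\item Let $\cS'$ arise from $\cS$ by replacing one entry $(t,\varphi,\pi)$ with $(t,\varphi,\pi')$, where $\varphi$ has rank $k$ and $\pi,\pi'$ have the same moments up to degree $K$. Then the total variation distance between the mixtures $\E[P_{\cS,\delta}^{\otimes n}]$ and $\E[P_{\cS',\delta}^{\otimes n}]$ is at most $n^{K+1}(C_0\delta^{p+k})^K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): We have $|h|\le1/2$. The opposite signs on $I^+$ and $I^-$ and the periodicity of $\psi$ give $\int h(x,y)\de x=0$. The cutoffs vanish on the grid hyperplanes, and $\varphi$ has bounded derivative on the compact set $\operatorname{supp}\chi$. So the contribution of one block, extended by zero, has Lipschitz constant $O(1/(\eta\delta))$. At most two contributions are non-zero at a given pair of points, and (i) follows.

(ii): Each admissible $\varphi$ of positive rank is a submersion. Covering $\operatorname{supp}\chi$ by finitely many charts shows that
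\begin{equation}\label{dens}
\text{the image of $\mu|_{\operatorname{supp}\chi}$ under $\varphi$ has a bounded density with bounded support.}
\end{equation}
Hence $h$ and $h^0$ differ on a set of measure $O(\eta)$. By \eqref{gain} and the Lipschitz property of $G$, it suffices to show that $\int G(h^0_x)\de x\to z(\cS)$ in probability. With $H_I:=\sum_Ch_{\theta_{I,C}}\ind_C(\varphi)$, extended by zero outside $U$, we have
\[
\int G(h^0_x)\de x=\sum_I\delta^p\big(G(H_I)+G(-H_I)\big)\,.
\]
The summands are independent and of size $O(\delta^p)$, so each coordinate has variance $O(\delta^p)$. It remains to compute the mean of $G_j(\pm H_I)$ for a pair allotted to $(t,\varphi,\pi)$.

Let $j\in J(\varphi)$. Then $\varphi=\phi(g_j)$ on $U$ for some measurable $\phi$. Since every $h_\theta$ vanishes outside $U$, the identity $H_I=\sum_Ch_{\theta_{I,C}}\ind_C(\phi(g_j))$ holds on all of $[0,1]^q$. These indicators can be taken out of $\E_j$. On $\{\phi(g_j)\in C\}$, the integrand of $G_j(\pm H_I)$ is therefore that of $G_j(\pm h_{\theta_{I,C}})$. Averaging over the draws and summing over $C$ shows that the mean is exactly $\int\Gamma_j\de\pi$.

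Let $j\notin J(\varphi)$, and let $\YY,\YY'$ be conditionally i.i.d.\ given $g_j(\YY)$, with $\YY\sim\mu$. Then
\[
0\le G_j(\pm H_I)\le2\int\E\big[H_I(\YY)\zeta_{j,t'}(\YY)\,H_I(\YY')\zeta_{j,t'}(\YY')\big]\de\nu_j(t')\,.
\]
The draws are independent and centered. So $H_I(y)H_I(y')$ has mean zero unless $y,y'\in U$ and $\varphi(y),\varphi(y')$ lie in the same cube. The mean of $G_j(\pm H_I)$ is thus at most a constant times
\[
P\big(\YY,\YY'\in U,\ \|\varphi(\YY)-\varphi(\YY')\|_\infty\le\delta\big)\longrightarrow P\big(\YY,\YY'\in U,\ \varphi(\YY)=\varphi(\YY')\big)\,.
\]
Under $\mu(\cdot\mid U)$, the maps $g_j$ and $\varphi_j$ generate the same $\sigma$-algebra by (U1), and $\varphi_j$ has a joint density with some component of $\varphi$ by (U2). The conditional law of $\varphi(\YY)$ given $g_j(\YY)$ and $\YY\in U$ is therefore almost surely atomless. So the limit is zero, which proves (ii).

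(iii): On each block the density is an affine function of that block's parameter. At a fixed sample, the mixture density factorizes over the blocks. The factor of a block containing $b$ observations is the mean of a polynomial of degree at most $b$ in its parameter. So the two mixture densities agree unless some block of the altered entry contains more than $K$ observations. By \eqref{dens}, the probabilities $p_1,p_2,\dots$ of these blocks are at most $C_0\delta^{p+k}$ under every realization. The exceptional event thus has probability at most $\sum_i(np_i)^{K+1}\le n^{K+1}(C_0\delta^{p+k})^K$ under both mixtures.
\end{proof}

\noindent{\bf Step 4: One undetectable exchange alters $\kappa$.}

\begin{proof}[Proof of Theorem \ref{main}.]
Put $d:=p+q-1$ and fix $\gamma<d$. Choose $K$ with $(K+1)\gamma<Kd$, and take $M,\pi^\pm$ from Lemma \ref{moments}. Let $\varphi^{(0)}$ be the identity. Among the $\varphi_j$ of rank $q-1$, choose one map for each distinct field of kernels, and call these $\varphi^{(1)},\dots,\varphi^{(s)}$; possibly $s=0$. With $\Pi_c:=\Pi_{\varphi^{(c)}}$ we have
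\begin{equation}\label{incl}
\sum_{c=0}^s\Pi_cv-s\,\Pi_0v=v\,.
\end{equation}
Indeed, an index $j$ with $r_j=q$ lies in every $J(\varphi^{(c)})$. An index with $r_j=q-1$ lies in exactly one of these sets, and not in $J(\varphi^{(0)})$. All other coordinates of $v$ vanish by \eqref{vzero}.

For large $N$ put $t:=M/(2N)$, so that $(2s+1)t\le1/2$. For $0\le i\le N$, let the scheme $\cS_i$ consist of
\begin{itemize}
\item the $s+1$ entries $(t,\varphi^{(c)},\pi^-)$, $0\le c\le s$,
\item $s$ copies of the entry $(t,\varphi^{(0)},\pi^+)$,
\item one entry with weight $i/(2N)$, the constant map, and the uniform law on $\{\pm(0,1/4)\}$.
\end{itemize}
Then $z(\cS_i)=z(\cS_0)+iv/(2N)$, and $z(\cS_0)\to0$ as $N\to\infty$. By \eqref{moves} and the continuity of $\Psi$, we can fix $N$ with $\Psi(z(\cS_0))\ne\Psi(z(\cS_N))$. Fix $i<N$ with $\Psi(z(\cS_i))\ne\Psi(z(\cS_{i+1}))$.

Now exchange $\pi^+$ and $\pi^-$ in the first $2s+1$ entries of $\cS_i$, one entry at a time. By \eqref{incl}, the total change of $z$ is $tv/M=v/(2N)$, so we arrive at the vector $z(\cS_{i+1})$. One of the exchanges must therefore alter $\Psi$. This gives schemes $\cS,\cS'$ as in Lemma \ref{random}(iii), with $k\ge q-1$, such that
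\[
b:=\Psi(z(\cS))\ne\Psi(z(\cS'))=:b'\,.
\]
These schemes do not depend on $L$.

Let $L\to\infty$, put $n:=\lceil L^\gamma\rceil$, and choose $\delta\sim(\log L)^2/L$ with $1/\delta$ an even integer. By Lemma \ref{random}(i), both random laws eventually lie in $\cP(L)$. By Lemma \ref{random}(iii) and the choice of $K$, the corresponding mixtures $\mathbb Q,\mathbb Q'$ of $n$-fold products have total variation distance
\[
O\big(L^{(K+1)\gamma-Kd}(\log L)^{2Kd}\big)=o(1)\,.
\]
Lemma \ref{random}(ii) and the boundedness of $\Psi$ now give, uniformly over all estimators,
\[
2\sup_{P\in\cP(L)}\E_P|\hat\kappa-\kappa(P)|\ge\E_{\mathbb Q}|\hat\kappa-b|+\E_{\mathbb Q'}|\hat\kappa-b'|-o(1)\ge|b-b'|-o(1)\,.\qedhere
\]
\end{proof}

\section{Proofs of Propositions \ref{upper} and \ref{kolm}}\label{secprops}

The following lemma uses the argument of \cite[Theorem 4.1]{AC}. We include it to track the Lipschitz constant.

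\begin{lemma}[Error of $\xi_n$]\label{nn}
Let $\ZZ$ have a density on $[0,1]^k$, let $V$ have a continuous distribution function, and let $z\mapsto P(V\ge t\mid\ZZ=z)$ be $L$-Lipschitz for every $t$. Then, for $n\ge2$,
\[
\E|\xi_n(V,\ZZ)-\xi(V,\ZZ)|\le C_k(Ln^{-1/k}+n^{-1/2})\,.
\]
\end{lemma}

\begin{proof}
We may assume that $V$ is uniform on $[0,1]$. With $\rho_t(z):=P(V\ge t\mid\ZZ=z)$, we then have $\xi=6\int_0^1\E[\rho_t(\ZZ)^2]\de t-2$. Let $\ZZ_{N(i)}$ be the nearest neighbor of $\ZZ_i$, and let $R_i$ be the rank of $V_i$. Almost surely,
\begin{equation}\label{xin}
\xi_n=\frac6{n^2-1}\sum_{i=1}^n\min\{R_i,R_{N(i)}\}-\frac{2n+1}{n-1}\le1\,.
\end{equation}
Put $S_n:=n^{-1}\sum_i\min\{V_i,V_{N(i)}\}$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E|\xi_n-(6S_n-2)|=O(n^{-1/2})$. A point is the nearest neighbor of at most $C_k$ others, so replacing one observation changes $S_n$ by $O(1/n)$. Thus $\Var(S_n)=O(1/n)$ by the Efron--Stein inequality. Finally, $\E S_n=\int_0^1\E[\rho_t(\ZZ_1)\rho_t(\ZZ_{N(1)})]\de t$, whence
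\[
|6\,\E S_n-2-\xi|\le6L\,\E\|\ZZ_1-\ZZ_{N(1)}\|\,.
\]
The open balls with centers $\ZZ_i$ and radii $\|\ZZ_i-\ZZ_{N(i)}\|/2$ are disjoint and lie in a fixed bounded set. So $\sum_i\|\ZZ_i-\ZZ_{N(i)}\|^k=O(1)$, and the last expectation is $O(n^{-1/k})$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}.]
Under $P\in\cP(L)$, condition on some of the coordinates of $(\XX,\YY)$. The conditional probability of an event in the remaining coordinates is a ratio $A/B$ of $L$-Lipschitz functions with $0\le A\le B$ and $B\ge1/2$. It is $4L$-Lipschitz, because
\begin{equation}\label{4L}
\Big|\frac{A'}{B'}-\frac AB\Big|\le\frac{|A'-A|+|B'-B|}{B'}\qquad\text{if }0\le A\le B\text{ and }B,B'>0\,.
\end{equation}
So Lemma \ref{nn} applies to each of the $2q-1$ coefficients in \eqref{T}, with $k\le p+q-1$. By \eqref{xin}, the denominator of $T_n$ is at least $1$. By \eqref{4L}, the error $|T_n-T|$ is then at most the sum of the errors of these coefficients. Averaging over the orderings gives the bound for $\overline T_n$. Together with Theorem \ref{main}, this determines both exponents.
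\end{proof}

\begin{proof}[Proof of Proposition \ref{kolm}.]
We use Kolmogorov's theorem \cite{Kol} in the form given in \cite[Chapter 17]{LGM}. There are constants $\lambda_1,\dots,\lambda_q>0$ and continuous, strictly increasing functions $\phi_1,\dots,\phi_{2q+1}$ on $[0,1]$ such that every continuous function on $[0,1]^q$ equals $\sum_jH_j\circ f_j$ for some continuous $H_j$, where $f_j(y):=\sum_i\lambda_i\phi_j(y_i)$.

As observed by Kahane \cite{Kah}, the $\phi_j$ may be taken Lipschitz. Indeed, rescale $\sum_j\phi_j$ affinely to an increasing homeomorphism $\sigma$ of $[0,1]$, and replace $\phi_j$ with $\phi_j\circ\sigma^{-1}$. The new functions are increasing and have an affine sum, so they are Lipschitz. The representation property is unaffected.

Integrating the representation shows that a probability measure on $[0,1]^q$ is determined by its images under $f_1,\dots,f_{2q+1}$. In particular, $(f_1,\dots,f_{2q+1})$ is injective. Also, $\YY$ and $\UU$ are almost surely functions of each other. Hence some $f_j(\UU)$ is non-degenerate, and $T^\circ$ is well defined. It inherits (A1) and (P1) from $\xi$, and (A3) by injectivity. Equality $T^\circ(\YY,\XX)=T^\circ(\YY,(\XX,\ZZ))$ means that the conditional laws of $\UU$ given $\XX$ and given $(\XX,\ZZ)$ almost surely have the same images under every $f_j$. This holds exactly when these laws coincide, which is (P2). Comparing conditional with unconditional laws gives (A2). Strictly increasing transformations of the responses do not change $\UU$.

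On $\cP(L)$ we have $\UU=\YY$, and every $f_j(\YY)$ has a continuous distribution function by strict monotonicity. Lemma \ref{nn} with $k=p$ and \eqref{4L} show that the average of the $\xi_n(f_j(\YY),\XX)$ has risk $O(Ln^{-1/p}+n^{-1/2})$. So $\ex(T^\circ)\le p$.

For the lower bound, let $\kappa$ be any finite reduction with (A2). In Section \ref{secmain} take $U=(0,1)^q$ and any non-zero $u\in C_c^\infty(U)$ with $|u|\le1$ and $\int u=0$. Admit only the constant map $\varphi$, with $\Pi_\varphi$ the identity. Then \eqref{gain}, \eqref{moves} and Lemmas \ref{moments} and \ref{random} use no smoothness of the features. Step 4 applies with $s=0$, with $\varphi^{(0)}$ constant and with $d=p$, since \eqref{incl} is now trivial. Hence $\ex(\kappa)\ge p$.
\end{proof}

\section{Proofs from Section \ref{seccount}}\label{secproofcount}

In both proofs $\XX=(\varepsilon,0,\dots,0)$, where $\varepsilon$ is a uniform random sign.

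\begin{proof}[Proof of Theorem \ref{count}.]
Shrink $U$, if necessary, so that each $g_j$ has constant rank $r_j$. Fix $k\in\{1,\dots,q\}$, and choose a $k$-dimensional affine subspace in general position through a point of $U$. On a small relatively open piece $V$ of it, each $g_j$ has rank $\min\{k,r_j\}$, while each $f_j$ and each coordinate function has rank $1$. Shrinking $V$, we may assume that $g_j$ is injective on $V$ if $r_j\ge k$, and that every $(f_j,g_j)$ has constant rank on $V$.

We only use laws under which $\YY$ has a density on $V$. Then all $Y_i$ and $f_j(\YY)$ are non-degenerate, and $\xi_j=1$ whenever $r_j\ge k$. Call an index $j$ with $r_j<k$ \emph{active} if $(f_j,g_j)$ has rank $k$ on $V$, and \emph{blind} otherwise. An active index has $r_j=k-1$. It suffices to show that there is an active index, and that there are two if $k\ge2$.

Suppose not. If there is exactly one active index, so that $k\ge2$, denote its features by $f,g$. In that case we use $f$ and $k-1$ components of $g$ as coordinates on $V$, after shrinking $V$ so that $g$ is a function of these components. In either case we may take $V$ to be a box in the chosen coordinates.

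Apply Lemma \ref{ghost} in these coordinates to the maps $(f_j,g_j)$ of the blind indices and, if present, to the two separate maps $f$ and $g$. All have rank less than $k$. Let $P_0$ be the law under which $\YY$ is uniform on the box and independent of $\XX$. Put
\[
\mathrm dP_1:=(1+\varepsilon u(\YY))\de P_0\,,\qquad\mathrm dP_2:=(1+u(\YY))\de P_0\,.
\]
Then $\XX$ and $\YY$ are dependent under $P_1$ and independent under $P_0$ and $P_2$. For a blind index, $(\XX,f_j(\YY),g_j(\YY))$ has the same law under all three. Moreover, $\YY$ has the same law under $P_0$ and $P_1$. If there is no active coefficient, or if the active one does not involve $\XX$, then $P_0$ and $P_1$ have the same coefficients. This contradicts (A2).

If the active coefficient involves $\XX$, put $w_t:=\E_{P_0}[u\ind_{\{f\ge t\}}\mid g]$, which has mean zero. The laws of $f(\YY)$ and of $(\XX,g(\YY))$ are each the same under $P_0$, $P_1$ and $P_2$. Since $f(\YY)$ and $g(\YY)$ are independent under $P_0$,
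\[
P_1(f\ge t\mid\XX,g)=P_0(f\ge t)+\varepsilon w_t\,,\qquad P_2(f\ge t\mid\XX,g)=P_0(f\ge t)+w_t\,.
\]
Both have variance $\E_{P_0}[w_t^2]$. So $P_1$ and $P_2$ have the same coefficients, which again contradicts (A2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{perm}.]
Fix $k\in\{0,\dots,q-1\}$, and let $E$ be the set of pairs $e=(i,S)$ with $i\notin S$ and $|S|=k$. We construct laws for which the coefficients indexed by $E$ vary freely while all others stay fixed.

Let $r>q$ be a prime, and let $Q_1,Q_2,\dots$ be independent, uniformly distributed polynomials of degree at most $k$ over $\mathbb F_r=\{0,\dots,r-1\}$. For a depth $D\in\N$, choose bijections $\sigma_i\colon\N\to\N$ with $\sigma_i(i)=1$ and $\sigma_i(n)>D$ for all other $n\le2q$. Put
\[
Y_i:=\sum_{n\ge1}Q_n(i)\,r^{-\sigma_i(n)}\,,\qquad1\le i\le q\,,
\]
and let $\XX$ be independent of $\YY$. As in Shamir's scheme \cite{Sh}, any $k+1$ responses are independent and uniform on $[0,1]$, and almost surely determine all $Q_n$. For $e=(i,S)\in E$ define a random variable and a seminorm by
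\[
u_e:=\cos\Big(\frac{2\pi}r\Big(Q_i(i)+\sum_{s\in S}Q_{q+s}(s)\Big)\Big)\,,\qquad
\|u\|_e^2:=6\int_0^1\E\Big[\E\big[u\ind_{\{Y_i\ge t\}}\mid\YY_S\big]^2\Big]\de t\,.
\]
The term $Q_i(i)$ is the first digit of $Y_i$. The sum over $S$ is a function of $\YY_S$; it is uniform on $\mathbb F_r$ if $k\ge1$ and zero if $k=0$. Hence $\E[u_e\mid\YY_S]=0$, and $c:=\|u_e\|_e>0$ depends on neither $e$ nor $D$.

Now let $e'=(i',S')\ne e$. By Lagrange interpolation, $Q_n(s)$ equals $c_sQ_n(i')$ plus a function of $\YY_{S'}$, where $c_s\in\mathbb F_r$ is non-zero exactly when $s\notin S'$. If $S\ne S'$, pick $s\in S\setminus S'$; then the digit $Q_{q+s}(i')$ of $Y_{i'}$ enters the argument of $u_e$ with a non-zero factor. If $S=S'$, then $i\ne i'$, and the same is true of the digit $Q_i(i')$. In both cases this digit lies beyond position $D$. Averaging over it shows that $u_e$ has conditional mean zero given $\YY_{S'}$ and the first $D$ digits of $Y_{i'}$. Those digits determine $\ind_{\{Y_{i'}\ge t\}}$ outside one interval of length $r^{-D}$. Therefore
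\begin{equation}\label{offdiag}
\E[u_e\mid\YY_{S'}]=0\qquad\text{and}\qquad\|u_e\|_{e'}\le\sqrt6\,r^{-D}\,.
\end{equation}

Put $x_0:=1/(2|E|)$ and $\rho:=(cx_0)^2$. For $x\in[0,x_0]^E$, the variable $u_x:=\sum_ex_eu_e$ satisfies $|u_x|\le1/2$ and $\big|\|u_x\|_e-cx_e\big|\le2r^{-D}$. Let $w\in(0,\rho)^E$. For all large $D$, the continuous map
\[
x\mapsto\Big(x_e+\big(\sqrt{w_e}-\|u_x\|_e\big)/c\Big)_{e\in E}
\]
sends $[0,x_0]^E$ into itself. Brouwer's theorem gives an $x$ with $\|u_x\|_e^2=w_e$ for all $e$.

For $k\ge1$, let $\Omega$ be the set of $(a,b)\in\R^E\times\R^E$ with $0<a_e<b_e<\rho$ for all $e$. For $k=0$, require $0=a_e<b_e<\rho$ instead. Given $(a,b)\in\Omega$, choose a large $D$ and variables $u,u'$ of the above form with $\|u\|_e^2=a_e$ and $\|u'\|_e^2=b_e-a_e$, taking $u=0$ if $k=0$. Reweight the law of $(\XX,\YY)$ by the density $1+u+\varepsilon u'$.

By \eqref{offdiag} and $\E[u_e\mid\YY_S]=0$, the law of $(\XX,\YY_S)$ is unchanged whenever $|S|\le k$. Each $Y_i$ remains uniform; for $k=0$ this holds because $u=0$. So all coordinate coefficients with $|S|<k$ equal $0$, and those with $|S|>k$ equal $1$. For $e=(i,S)\in E$ we obtain
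\[
\xi(Y_i,\YY_S)=\|u\|_e^2=a_e\,,\qquad\xi(Y_i,(\XX,\YY_S))=\tfrac12\big(\|u+u'\|_e^2+\|u-u'\|_e^2\big)=b_e\,.
\]

Let $\Psi(a,b)$ be the value of $\Phi$ at these coefficients. The function $\Psi$ is continuous on $[0,1]^E\times[0,1]^E$. It does not vanish on $\Omega$, because $b_e>a_e$ implies dependence. Taking $u'=0$ gives independent laws, so $\Psi(a,a)=0$ for $a\in(0,\rho)^E$ if $k\ge1$, and for $a=0$ if $k=0$. Permuting the responses permutes $E$ transitively and leaves $\Psi$ unchanged on $\Omega$.

Suppose that one of the coefficients $b_e$ is not among the arguments of $\Phi$. By transitivity, $\Psi$ is then unchanged when any single coordinate of $b$ is altered within $\Omega$. For fixed $a$, the possible $b$ form a box, so $\Psi(a,\cdot)$ is constant on it. Letting $b\downarrow a$ gives $\Psi(a,b)=\Psi(a,a)=0$, a contradiction. If $k\ge1$ and one of the $a_e$ is missing, the same argument with $a\uparrow b$ gives $\Psi(a,b)=\Psi(b,b)=0$. Since $k$ was arbitrary, every coordinate coefficient occurs.
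\end{proof}

\section{Discussion}

Among smooth finite reductions that characterize independence, the measure $T$ of Ansari and Fuchs has the smallest sample exponent. It also has the fewest coefficients among formulas with fixed smooth features. Its symmetrization $\overline T$ has the fewest among permutation invariant, continuous functions of the coordinate coefficients that characterize independence. To obtain an exponent free of $q$, one has to leave the class of smooth finite reductions, for instance by using a multivariate coefficient as in \cite{HLW,HDS} or non-smooth features as in Proposition \ref{kolm}. The latter example marks the limit of the lower bound and is not proposed for data analysis.

We leave open the case of features with a fixed finite number of derivatives. The number of derivatives used in our proof of Lemma \ref{ghost} grows with the number of features, and we do not know whether Theorem \ref{main} holds for $C^1$ features.

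\end{document}
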